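# Optimal linear approximations of contractive polynomial systems can have infinite order: the worst-case convergence exponent is one

Claude

*Autonomous unpublished manuscript*

**Abstract**—The additive error nonlinearity measure is the distance, in $\ell_2$-gain, from a nonlinear system to a set of linear models. Martin and Allgöwer bound this measure for polynomial systems using linear models with as many states as the plant. We ask how many states the optimal linear model actually needs. For every contractive polynomial system with inputs in a box, models with $k$ states are within $O(1/k)$ of the optimum. We prove that this exponent cannot be improved over this class. For arbitrarily small $\eta>0$, we construct a multivariable system of degree 17 that depends only on the current and the previous input and has a gap of exact order $k^{-1-\eta}$. The number of channels grows as $\eta$ decreases. The optimal linear model of this system is unique, and its frequency response is nowhere differentiable. For single-input single-output systems with two states, we show that the unique optimal model can be irrational, and that any fixed model order can lose a factor arbitrarily close to two if the degree of the output map is unrestricted.

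**Index Terms**—Nonlinearity measures, polynomial dynamical systems, linear approximation, model order.

## I. Introduction

A linear model with a bound on the gain of its error makes linear robust control applicable to a nonlinear plant. The smallest achievable bound is the additive error nonlinearity measure (AE-NLM) [2], [3], and a model attaining it is an optimal linear approximation. Data-driven bounds on this measure over a finite horizon were obtained in [4], [5].

Martin and Allgöwer [1] treat polynomial systems over arbitrary horizons. From noisy data, their semi-definite program returns a bound on the AE-NLM and a linear model whose order equals the state dimension $n_x$ of the plant. This order suffices for linear plants, and it also suffices in linear $H_\infty$ synthesis [6]. It is therefore natural to ask whether it suffices here and, if not, how fast the error decreases when states are added.

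The closest earlier results concern related questions. Schweickhardt and Allgöwer [3] establish the existence of optimal linear models and compute them for memoryless systems. Mäkilä and Partington [7] study best linear approximations of finite-memory systems, mainly for $\ell_\infty$ signals. Enqvist and Ljung [8] show that the mean-square optimal model of a finite-memory system can have an infinite impulse response, but there the input process is prescribed. For the AE-NLM, the worst input depends on the model. Optimal solutions of infinite order also occur in mixed $H_2/H_\infty$ control [9]. We are not aware of an earlier proof that the AE-NLM of a polynomial system can require infinite order, or of a lower bound on its convergence rate in the model order.

We make three contributions, all for contractive polynomial systems with inputs in a box. First, Theorem 10 gives multivariable systems with one step of memory whose unique optimal model is a Weierstrass function. Their best models of order $k$ miss the optimum by $\Theta(k^{-1-\eta})$, where $\eta\to0$ as the number of channels grows. Together with the general bound $O(1/k)$ in Proposition 3, this determines the worst-case exponent. Second, Theorem 11 gives a single-input single-output (SISO) system with two states and degree five whose unique optimal model is irrational. Third, Theorem 12 shows that the worst-case loss of any fixed order $k\ge2$, over two-state SISO systems of arbitrary degree, is exactly a factor of two. By Proposition 4, enlarging the model while keeping a quadratic storage function does not recover any of these losses.

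Section II states the problem and Section III collects general bounds. Section IV contains the main construction, and Section V treats SISO systems.

## II. Problem formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$-norm. Signals vanish at negative times, $u_T$ is the truncation of $u$ after time $T$, and time intervals consist of integers. The symbols $c$ and $C$ denote positive constants that may depend on the system and may change from line to line.

### B. NLM and model order

Consider the system

$$H:\quad x(t+1)=f(x(t),u(t)),\quad y(t)=h(x(t),u(t)),\quad x(0)=0,\tag{1}$$

where $f$ and $h$ are polynomial and vanish at the origin. Let $\mathcal U$ be the set of inputs with values in $\mathbb U=[-1,1]^{n_u}$.

**Assumption 1 (Contractivity).** There is a compact set $\mathbb X\ni0$ with $f(\mathbb X\times\mathbb U)\subseteq\mathbb X$. For some norm and some $\lambda\in(0,1)$, all maps $f(\cdot,u)$, $u\in\mathbb U$, are $\lambda$-Lipschitz on $\mathbb X$.

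The gain $\|\Delta\|_{\mathcal U}$ of a causal operator is the supremum of $\|\Delta(u)_T\|/\|u_T\|$ over $u\in\mathcal U$ and $T$ with $u_T\neq0$. By causality, it equals the supremum of $\|\Delta(u)\|/\|u\|$ over finitely supported $u\in\mathcal U\setminus\{0\}$.

Let $\mathcal G$ be the set of causal linear time-invariant systems with finite gain. Let $\mathcal G_k\subset\mathcal G$ contain those with a realization

$$x_\Psi(t+1)=A_\Psi x_\Psi(t)+B_\Psi u(t),\quad y_\Psi(t)=C_\Psi x_\Psi(t)+D_\Psi u(t),\quad x_\Psi(0)=0\tag{2}$$

with at most $k$ states.

**Definition 2 (AE-NLM with and without order constraint).**

$$\Phi=\inf_{G\in\mathcal G}\|H-G\|_{\mathcal U},\qquad \Phi_k=\inf_{G\in\mathcal G_k}\|H-G\|_{\mathcal U}.$$

A model $G\in\mathcal G$ is *optimal* if $\|H-G\|_{\mathcal U}=\Phi$.

The program in [1, Sec. IV] bounds $\Phi_{n_x}$ from above. Our goal is to determine how large $\Phi_k-\Phi$ and $\Phi_k/\Phi$ can be.

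## III. General bounds for models of finite order

The three statements of this section use classical arguments. The first rests on Fejér averaging and on comparison with the Jacobian linearization.

**Proposition 3 (Upper bounds).** Under Assumption 1, $\Phi_k\le\Phi+C/k$ for all $k\ge1$, and $\Phi_k\le2\Phi$ for all $k\ge n_x$.

*Proof.* Assumption 1 implies

$$|H(u)(t)-H(u')(t)|\le C\sum_{j\ge0}\lambda^j|u(t-j)-u'(t-j)|.\tag{3}$$

Let $G\in\mathcal G$ have impulse response $g$, and put $\gamma=\|H-G\|_{\mathcal U}$ and $n=\lfloor k/n_u\rfloor$. The model $\hat G$ with impulse response $\max\{0,1-\frac{j}{n+1}\}\,g(j)$ belongs to $\mathcal G_k$.

Fix a finitely supported $u\in\mathcal U$. For $\tau\in\mathbb Z$, let $u^\tau$ equal $u$ on the window $[\tau,\tau+n]$, and let $e^\tau$ equal $H(u^\tau)-Gu^\tau$ there. Both are zero elsewhere. Every time lies in $n+1$ windows. Hence $\bar e=\frac1{n+1}\sum_\tau e^\tau$ satisfies

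$$\|\bar e\|^2\le\frac1{n+1}\sum_\tau\|e^\tau\|^2\le\gamma^2\|u\|^2.$$

Moreover,

$$(H(u)-\hat Gu-\bar e)(t)=\frac1{n+1}\sum_{\tau=t-n}^{t}\big(H(u)(t)-H(u^\tau)(t)\big).$$

The sample $u(t-j)$ is missing from at most $j$ of these windows. By (3) and Young's inequality, the right-hand side has $\ell_2$-norm at most $\frac C{n+1}\sum_jj\lambda^j\|u\|$. This proves the first claim.

The Jacobian linearization $H_0$ satisfies $(H_0u)_T=\lim_{\alpha\to0}H(\alpha u)_T/\alpha$. Thus $\|H_0-G\|_{\mathcal U}\le\gamma$, so $H_0\in\mathcal G_{n_x}$ and $\|H-H_0\|_{\mathcal U}\le2\gamma$. ∎

Next, we show that a quadratic storage function cannot exploit additional model states.

**Proposition 4 (Limit of quadratic storage functions).** Let Assumption 1 hold. Suppose that a model (2) of any order, a positive definite quadratic form $V$, and $\gamma>0$ satisfy

$$V(f(x,u),A_\Psi x_\Psi+B_\Psi u)-V(x,x_\Psi)\le\gamma|u|^2-\tfrac1\gamma|h(x,u)-C_\Psi x_\Psi-D_\Psi u|^2\tag{4}$$

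for all $(x,u)\in\mathbb X\times\mathbb U$ and all $x_\Psi$. Then $\gamma\ge\Phi_{n_x}$.

*Proof.* After completing the square and changing the model coordinates, $V=x^TQx+|x_\Psi-\Theta x|^2$ with $Q\succ0$. Let $U$ have orthonormal columns spanning the range of $\Theta$. There are at most $n_x$ such columns. Evaluate (4) at $x_\Psi=U\xi$. Since $|U\xi-\Theta x|=|\xi-U^T\Theta x|$ and $U^T$ does not increase norms, (4) also holds for the model $(U^TA_\Psi U,U^TB_\Psi,C_\Psi U,D_\Psi)$ with storage function $x^TQx+|\xi-U^T\Theta x|^2$. Summation over time shows that this model has error gain at most $\gamma$. In particular, it belongs to $\mathcal G_{n_x}$. ∎

On the operation set $\mathbb X\times\mathbb U$, the conditions of [1, Sec. IV] imply (4) for the true system. Hence the restriction applies regardless of the amount of data. Our quantitative lower bounds use the following rank estimate.

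**Lemma 5 (Approximation of an isolated pulse).** Let $\psi(t)=a^TA^tb$ with $A\in\mathbb R^{k\times k}$. For all $n\ge1$ and $\alpha\in\mathbb R$,

$$\sum_{t=0}^{2n-2}\big(\psi(t)-\alpha\mathbf 1_{\{t=n-1\}}\big)^2\ge\alpha^2(1-k/n).$$

*Proof.* The $n\times n$ Hankel matrix of $\psi$ has rank at most $k$. That of the pulse has $n$ singular values equal to $|\alpha|$. By the Eckart–Young theorem, their squared Frobenius distance is at least $(n-k)\alpha^2$. Each time index occurs at most $n$ times in these matrices. ∎

## IV. Optimal linear models for systems with one step of memory

The system constructed in this section stores only its previous input. Its first output makes the error gain close to one only if the input imitates a set of clocks. The long memory of the optimal model then comes from these worst-case inputs.

### A. Construction

Fix $d\ge5$ and let $p_1<\dots<p_d$ be the first $d$ primes. Define

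$$p=p_d,\quad P=p_1\cdots p_d,\quad\eta=\frac{6\ln p}{\ln P},\quad g_j=p^{-3j},\quad N_j=1+P+\dots+P^j.$$

Then $g_j^2=P^{-\eta j}$. Bertrand's postulate gives $p\le2^d$, while $P\ge d!$. Hence $\eta\to0$ as $d\to\infty$. Bertrand's postulate also gives $P\ge p^3$, by induction from $2310\ge11^3$.

The input is $u=(s_1,s_2,v,w)$ with scalars $s_1,s_2,v$ and $w\in\mathbb R^{4d}$. We denote the *squares* of the entries of $w$ by $\phi_i,\delta_i,b_i,a_i\in[0,1]$, $i=1,\dots,d$, and put $a_0=1-v$. The state is $x(t)=u(t-1)$, and a superscript minus denotes the previous value of a variable. The residual $r(x,u)$ is the vector with entries

$$\begin{gathered}
\phi_i-(1-v)(1-b_i)\phi_i^--\delta_i,\qquad b_i(1-\phi_i^-),\\
\delta_i-v-(1-v)(1-a_d+a_d/p_i)\delta_i^-,\\
a_i-a_{i-1}b_i,\qquad b_i(1-b_i),\qquad v(1-v),\qquad v(\delta_d^-)^3,
\end{gathered}\tag{5}$$

where $i=1,\dots,d$. Note that $r(0,0)=0$. Put

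$$\pi=\nu\big(|r|^2+2-s_1^2-(s_1^-)^2\big),\qquad K=a_d(\delta_d^-)^3,$$

with $\nu\in(0,1)$ so small that $\pi\le1$ on $\mathbb U\times\mathbb U$. For $\kappa>0$, the system is

$$x(t+1)=u(t),\qquad y_1=s_1s_2(1-\pi)\begin{bmatrix}\sqrt2\\v\\w\end{bmatrix},\qquad y_2=\kappa K.\tag{6}$$

It has $n_x=n_u=n_y=4d+3$ and degree 17, and it satisfies Assumption 1 with $\mathbb X=\mathbb U$.

We interpret $\phi_i$ as the phase and $\delta_i$ as the step size of clock $i$. The *ideal run* starts at time $0$ with $v=\phi_i=\delta_i=1$ and $b_i=a_i=0$. Afterwards $v=0$, the bit $b_i$ equals one exactly when $\phi_i^-=1$, and the other variables follow from $r=0$.

With $N_{-1}=0$, the ideal run has $\delta_i=p_i^{-j}$ on $[N_{j-1},N_j)$, where $\phi_i$ cycles through $\delta_i,2\delta_i,\dots,1$. Indeed, the periods $p_i^j$ are pairwise coprime, so all clocks first complete a revolution together after $P^j$ steps. At that moment $a_d=1$, and each $\delta_i$ is divided by $p_i$. Hence $K(N_j)=g_j$, and $K$ vanishes at all other times. This suggests the models

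$$W_J(z)=\sum_{j=0}^Jg_jz^{-N_j},\qquad G_Ju=(0,\kappa W_Jv),\qquad J\in\mathbb N_0\cup\{\infty\}.\tag{7}$$

In Lemmas 6–9, $u\in\mathcal U$ is an arbitrary finitely supported input, and all constants are independent of $u$, $J$, and $\kappa$.

**Lemma 6 (Cost of residuals).** With $\Pi=\sum_t\pi(t)|u(t)|^2$, we have $\|y_1\|^2\le\|u\|^2-\Pi$ and $\|r\|^2\le C\Pi$.

*Proof.* Since $2s_1^2s_2^2\le s_1^2+s_2^2$, we have $|y_1|^2\le(1-\pi)|u|^2$. For the second claim, put $\sigma=s_1^2\le|u|^2$. As $r$ is Lipschitz and $r(0,0)=0$,

$$\begin{aligned}|r|^2&\le\sigma|r|^2+C(1-\sigma)(|u|^2+|u^-|^2)\\
&\le|u|^2|r|^2+C\big((1-\sigma)|u|^2+(1-\sigma^-)|u^-|^2+n_u\sigma^-(1-\sigma)\big).\end{aligned}$$

The first three terms sum to at most $C\Pi$. For the last one, telescoping gives $\sum_t\sigma^-(1-\sigma)=\sum_t\sigma(1-\sigma^-)\le\Pi/\nu$. ∎

### B. Robustness of the clocks

We now show that corrupting the $j$th pulse requires a residual of order $g_j$, although its delay $N_j$ can be far larger than $1/g_j$. The reason is that each revolution lasts an integer number of steps, which prevents the step sizes from drifting.

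Round $v$ and $b_i$ to nearest values $\bar v,\bar b_i\in\{0,1\}$, and put $\bar a=(1-\bar v)\prod_i\bar b_i$. By (5), $|v-\bar v|\le2|r|$, $|b_i-\bar b_i|\le2|r|$, and $|a_d-\bar a|\le C|r|$. Thus, with $\mu(t)=C_0|r(t)|$ for a suitable constant $C_0$,

$$|\phi_i-(1-\bar v)(1-\bar b_i)\phi_i^--\delta_i|\le\mu,\tag{8a}$$

$$\bar b_i(1-\phi_i^-)\le\mu,\tag{8b}$$

$$|\delta_i-\bar v-(1-\bar v)p_i^{-\bar a}\delta_i^-|\le\mu,\tag{8c}$$

$$\bar v(\delta_d^-)^3\le\mu.\tag{8d}$$

We call a time

- a *start* if $\bar v=1$,
- a *ring* of clock $i$ if $\bar v=0$ and $\bar b_i=1$,
- an *alarm* if all clocks ring, that is, if $\bar a=1$,
- a *reset* of clock $i$ if it is a start, a ring of clock $i$, or the time $-1$.

Let $t$ be a ring of clock $i$, and let $t-m$ be the preceding reset of this clock. For $1\le\ell\le m$, put $E_\ell=\sum_{t'=t-\ell}^t\mu(t')$. Strictly between the two resets, $\bar v=\bar b_i=\bar a=0$. By (8c), $\delta_i$ therefore varies by at most $E_\ell-\mu(t)$ on $[t-\ell,t)$. Summing (8a) over this interval and using $\phi_i\ge0$ gives

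$$\phi_i(t-1)-\ell\delta_i(t')\ge-\ell\,(E_\ell-\mu(t)),\qquad t'\in[t-\ell,t).$$

For $\ell=m$ the sum begins at a reset, so the estimate is two-sided. Since $1-\mu(t)\le\phi_i(t-1)\le1$ by (8b), we obtain

$$|\delta_i(t')-1/m|\le E_m\quad\text{for }t'\in[t-m,t),\tag{9}$$

$$\delta_i(t-1)\le1/\ell+E_\ell\quad\text{for }1\le\ell\le m.\tag{10}$$

For an alarm $t$, let $m(t)$ be the time since the preceding reset of clock $d$. The alarm has *level* $j$ if $p^j\le m(t)<p^{j+1}$. For a fixed level $j$, put

$$M=p^{j+1},\qquad\theta_j=\frac1{100M^3}.$$

A time with $\mu>\theta_j$ is a *$j$-fault*. An interval without $j$-faults is *$j$-clean*.

**Lemma 7 (Forward tracking).** Let $\tau$ be a start, let $\tau\le t\le\tau+N_j$, and let $[\tau,t]$ be $j$-clean. Then $(\tau,t]$ contains no start, and its rings are those of the ideal run begun at $\tau$. On $[\tau,t)$, the phase $\phi_d$ is at least half its ideal value.

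*Proof.* We use induction on $t$, the case $t=\tau$ being empty. Suppose the claim holds for $t-1$. Fix $i$, and let $1/m$ and $n/m$ be the ideal values of $\delta_i(t-1)$ and $\phi_i(t-1)$. Then $1\le n\le m\le p^j$, and $t-n$ is the last reset of clock $i$ before $t$.

If $t-n=\tau$, then $m=1$ and (8c) gives $|\delta_i(\tau)-1|\le\theta_j$. Otherwise, the revolution ending at $t-n$ has its ideal length $m\,p_i^{-\bar a(t-n)}$, and we apply (9) and (8c). In both cases,

$$|\delta_i(t-n)-1/m|\le(m+2)\theta_j\le M\theta_j.$$

Propagating with (8c) and (8a) yields

$$|\delta_i(t-1)-1/m|\le2M\theta_j\le\frac{0.02}M,\qquad|\phi_i(t-1)-n/m|\le3M^2\theta_j=\frac{0.03}M.$$

The second estimate proves the claim on $\phi_d$. The first gives $\delta_d(t-1)^3>\theta_j$, so $t$ is not a start by (8d).

If $n<m$, then $1-\phi_i(t-1)\ge0.97/M>\theta_j$, so clock $i$ does not ring by (8b). If $n=m$ and clock $i$ did not ring, then (8a) and (8c) would give

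$$\phi_i(t)\ge\phi_i(t-1)+\delta_i(t-1)-2\theta_j>1,$$

which is impossible. ∎

**Lemma 8 (Backward tracking).** Let $t$ be an alarm of level $j$, and let $\tau<t$ be a reset of clock $d$. Suppose that $[\tau,t]$ is $j$-clean and that $(\tau,t]$ contains no start. Then $\tau\ne-1$, and $(\tau,t)$ contains no alarm of level $j$.

*Proof.* Let $\tau=\tau_0<\dots<\tau_n=t$ be the resets of clock $d$ in $[\tau,t]$, and put $m_l=\tau_l-\tau_{l-1}$. Suppose that $m_l<M$, which is true for $l=n$. By (9),

$$|\delta_d(\tau_{l-1})-1/m_l|\le M\theta_j,\quad\text{and hence}\quad\delta_d(\tau_{l-1})\ge0.99/M.\tag{11}$$

Let $l\ge2$. Then (8c) gives $\delta_d(\tau_{l-1}-1)\ge0.98/M$. Thus $m_{l-1}<2M$, since otherwise (10) with $\ell=2M$ would bound this step size by $0.53/M$. With $\chi=p^{\bar a(\tau_{l-1})}$, the estimates (8c), (9), and (11) imply

$$\left|\frac1{m_l}-\frac1{\chi m_{l-1}}\right|\le4M\theta_j<\frac1{M^2}.$$

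Since $m_l<M$, the reciprocal of any other positive integer differs from $1/m_l$ by more than $M^{-2}$. Therefore $m_l=\chi m_{l-1}$, and in particular $m_{l-1}<M$.

By downward induction, (11) holds for $l=1$. So $\delta_d(\tau)>0$ and $\tau\neq-1$. Moreover, any alarm $\tau_l$ with $0<l<n$ has $m_l\le m_n/p<p^j$. ∎

Counting faults level by level turns these two statements into a global inequality.

**Lemma 9 (Error of the lacunary filters).** For all $J\in\mathbb N_0\cup\{\infty\}$,

$$\|K-W_Jv\|^2\le C\big(\|r\|^2+P^{-(1+\eta)J}\|u\|^2\big).$$

*Proof.* *Step 1: rounding.* Let $\bar K(t)=m(t)^{-3}$ at alarms and $\bar K(t)=0$ otherwise. At an alarm $t$, write $m=m(t)$, $\delta=\delta_d(t-1)$, and $\beta^2=\sum_{t'=t-m}^t\mu(t')^2$. Then $E_\ell\le\sqrt{2\ell}\,\beta$.

If $\delta\le2/m$, then (9) gives $|\delta^3-m^{-3}|\le7m^{-2}E_m\le10\beta$. Otherwise, $\ell=\lceil2/\delta\rceil$ satisfies $\ell\le\min\{m,3/\delta\}$, and (10) gives $\delta/2\le\sqrt{6/\delta}\,\beta$. In this case $|\delta^3-m^{-3}|\le\delta^{3/2}\le5\beta$.

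The intervals $[t-m(t),t]$ of distinct alarms overlap at most in endpoints. Together with $|a_d-\bar a|\le C|r|$, this yields $\|K-\bar K\|\le C\|r\|$. Also $\|W_J(v-\bar v)\|\le4\|r\|$. It remains to bound $\bar K-W_J\bar v$.

*Step 2: matching at level $j$.* Let $F_j$ be the number of $j$-faults. Call a start $\tau$ *matched* if $[\tau,\tau+N_j]$ is $j$-clean. By Lemma 7, $\tau+N_j$ is then an alarm with $m(\tau+N_j)=p^j$. We call this alarm matched as well.

Assign to each unmatched start $\tau$ the first $j$-fault $t_0\ge\tau$, so that $t_0\le\tau+N_j$. By Lemma 7, at most one start strictly before $t_0$ is assigned to $t_0$. Hence there are at most $2F_j$ unmatched starts.

For an alarm $t$ of level $j$, let $t_0\le t$ be the last time that is a start or a $j$-fault. Such a time exists by Lemma 8 with $\tau=-1$. Suppose that $t_0$ is not a $j$-fault. Then Lemma 7 excludes $t<t_0+N_j$, and Lemmas 7 and 8 together exclude $t>t_0+N_j$. Thus $t$ is matched. If $t_0$ is a $j$-fault, then at most two alarms of level $j$ strictly after $t_0$ share this $t_0$, because three would contradict Lemma 8. Hence there are at most $3F_j$ unmatched alarms of level $j$.

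Finally, by Lemma 7, the intervals $[\tau,\tau+N_j)$ of matched starts are disjoint. On each of them the ideal phase averages at least $1/2$, so $\sum|u|^2\ge\sum\phi_d\ge N_j/4$. Hence there are at most $4\|u\|^2/N_j$ matched alarms of level $j$.

*Step 3: summation over levels.* Let $\bar K_j$ be the part of $\bar K$ supported on alarms of level $j$. Define

$$Z_j=\bar K_j-g_j\bar v(\cdot-N_j)\quad(j\le J),\qquad Z_j=\bar K_j\quad(j>J).$$

Then $\bar K-W_J\bar v=\sum_jZ_j$ and $|Z_j|\le g_j$. For $j\le J$, matched pairs cancel, so $Z_j$ is nonzero at no more than $5F_j$ times. For $j>J$, it is nonzero at no more than $3F_j+4\|u\|^2/N_j$ times. At every $t$, the sum $\sum_j|Z_j(t)|$ is at most twice the largest $g_j$ with $Z_j(t)\neq0$. Therefore

$$\|\bar K-W_J\bar v\|^2\le20\sum_{j\ge0}g_j^2F_j+16\|u\|^2\sum_{j>J}g_j^2/N_j.$$

The last sum is at most $CP^{-(1+\eta)J}$. Since $g_j=100p^3\theta_j$ and $\theta_j$ is geometric,

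$$\sum_jg_j^2F_j=\sum_t\ \sum_{j:\,\theta_j<\mu(t)}g_j^2\le C\|\mu\|^2\le C\|r\|^2.\qquad∎$$

### C. The optimal model and the exact rate

**Theorem 10 (Infinite order and exact rate).** Let $d\ge5$, and let $\kappa>0$ be sufficiently small. Then system (6) has the following properties.

1. $\Phi=1$, and $G_\infty$ from (7) is the unique optimal model.
2. The frequency response of $G_\infty$ is continuous and nowhere differentiable.
3. There are $c,C>0$ such that $ck^{-1-\eta}\le\Phi_k-\Phi\le Ck^{-1-\eta}$ for all $k\ge1$.

*Proof.* *Upper bounds.* By Lemmas 6 and 9,

$$\|H(u)-G_Ju\|^2\le\|u\|^2-\Pi+\kappa^2C_1\big(\Pi+P^{-(1+\eta)J}\|u\|^2\big)$$

with $C_1$ independent of $\kappa$ and $J$. If $\kappa^2C_1\le1$, then $\|H-G_J\|_{\mathcal U}^2\le1+P^{-(1+\eta)J}$. In particular, $\|H-G_\infty\|_{\mathcal U}\le1$. Given $k$, choose $J$ with $N_J\le k<N_{J+1}\le2P^{J+1}$. Then $G_J\in\mathcal G_k$, so $\Phi_k^2\le1+Ck^{-1-\eta}$.

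*A test input.* Fix a finite $J$ and put $L=N_J+2$. Begin a new ideal run at each of the times $\tau_0=0$ and $\tau_n=nL+\xi_n$, $n\ge1$, where the $\xi_n$ are independent and uniform on $\{0,1\}$. The distance between consecutive starts lies in $[N_J+1,N_J+3]$, and $N_J+3\le N_{J+1}$. Hence $K=W_Jv$. The only nonzero residuals are $v(\delta_d^-)^3=g_{J+1}$ at the times $\tau_n$, $n\ge1$.

Choose $s_1,s_2\in\{\pm1\}$ and the signs of the entries of $w$ uniformly and independently at all times. Then $\pi(0)\le1$, $\pi(\tau_n)\le g_{J+1}^2$ for $n\ge1$, and $\pi=0$ otherwise. Moreover,

$$|y_1|^2=(1-\pi)^2|u|^2\ge|u|^2-2n_u\pi.$$

Let $G\in\mathcal G$ and $\gamma=\|H-G\|_{\mathcal U}$. Denote by $q_v$ the impulse response of $G_J-G$ from $v$, and by $q_l$ its impulse responses from the other inputs $u_l$. For the test input,

$$H(u)-Gu=(y_1,0)+q_v*v+\sum_lq_l*u_l.$$

Condition on $(\xi_n)$. Each entry of $y_1$ is a multiple of a product of two or three distinct random signs. The second term contains no random sign, and the third is linear in the signs. The three terms are therefore orthogonal in expectation, as are the contributions of different signs to the third term.

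Put $\nabla q_v(t)=q_v(t)-q_v(t-1)$. The mean square of $(q_v*v)(t)$ is at least its variance, which equals $\frac14\sum_{n\ge1}|\nabla q_v(t-nL)|^2$. Each input $u_l$ has modulus one at $\tau_n$ or at $\tau_n+1$, for every $n$.

Now take expectations in $\|(H(u)-Gu)_T\|^2\le\gamma^2\|u_T\|^2$ with $T=RL-1$, divide by $R$, and let $R\to\infty$ along a subsequence. Since $2\le|u|^2\le n_u$, we obtain

$$\tfrac14\|\nabla q_v\|^2+\sum_l\|q_l\|^2\le(\gamma^2-1)\Lambda+2n_ug_{J+1}^2\tag{12}$$

for some $\Lambda\in[2L,n_uL]$.

*Uniqueness.* Letting $J\to\infty$ in (12) shows that $\gamma\ge1$, and that $\gamma=1$ forces $G=G_\infty$. This proves the first statement.

*Lower bound.* Let $G\in\mathcal G_k$, let $j$ be minimal with $P^j\ge4k$, and let $J\ge j$. Consider the times

$$t_i=N_j+2(i-2k+1),\qquad i=0,\dots,4k-2,$$

which lie in $[N_{j-1}+2,N_{j+1})$. At these times, the differenced impulse response of $\kappa W_J$ equals $\kappa g_j\mathbf 1_{\{i=2k-1\}}$. The differenced impulse response of $G$ from $v$ to $y_2$ has the form $a^T(A_\Psi^2)^ib$. Lemma 5 with $n=2k$ thus gives $\|\nabla q_v\|^2\ge\kappa^2g_j^2/2$.

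Take $J=j+j_0$, where $j_0\geq 0$ is independent of $k$ and satisfies $2n_ug_{j_0+1}^2\le\kappa^2/16$. Then (12) yields

$$\gamma^2-1\ge\frac{\kappa^2g_j^2}{16n_uL}\ge cP^{-(1+\eta)j}\ge ck^{-1-\eta},$$

because $P^j<4Pk$. Taking the infimum over $G$ and using that $\Phi_k$ is bounded proves the third statement.

*Frequency response.* With $\omega'=P\omega/(P-1)$,

$$W_\infty(e^{\mathrm i\omega})=e^{\mathrm i\omega/(P-1)}\sum_{j\ge0}p^{-3j}e^{-\mathrm iP^j\omega'}.$$

The series converges uniformly. Hardy [10] proved that $\sum_ja^j\cos(b^j\omega')$ has no finite derivative at any point if $0<a<1$ and $ab\ge1$. This applies with $a=p^{-3}$ and $b=P$. ∎

Since $\eta\to0$ as $d\to\infty$, the rate $1/k$ in Proposition 3 cannot be replaced by $k^{-\alpha}$ for any $\alpha>1$, even with a constant that depends on the system. Equivalently, $O(\epsilon^{-1})$ states always suffice to come within $\epsilon$ of the AE-NLM, while system (6) needs $\Theta(\epsilon^{-1/(1+\eta)})$ states. This holds although the state equation is a linear unit delay and the degree does not depend on $d$.

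## V. Further investigation of SISO systems

System (6) has many channels, and the constant $c$ in our proof is small. We now show separately that infinite order occurs with a single channel and that the loss from a fixed order can be large.

### A. An irrational optimal model

With $\zeta=(u-x_1)/2$ and $\pi=(2-u^2-x_1^2+\zeta^2x_2)/3$, consider

$$x_1^+=u,\qquad x_2^+=\tfrac14(x_2^2+\zeta^2),\qquad y=u^2(1-\pi)+\kappa x_1x_2,\tag{13}$$

where the superscript plus denotes the next value. This system has degree five. It satisfies Assumption 1 on $\mathbb X=[-1,1]\times[0,1]$ with $\lambda=1/2$ in the 1-norm, and $0\le\pi\le1$ on $\mathbb X\times\mathbb U$.

**Theorem 11 (Infinite order with two states).** For sufficiently small $\kappa>0$, system (13) has $\Phi=1$ and the unique optimal model

$$G^*(z)=\frac\kappa2(1-z^{-1})\sum_{j\ge1}4^{1-2^j}z^{-j}.$$

This model is not rational, and $\Phi_k>\Phi$ for every $k$.

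*Proof.* Let $\varphi^j$ be the $j$th iterate of $\varphi(\xi)=\xi^2/4$. It is $2^{-j}$-Lipschitz on $[0,1]$, and $\varphi^j(1)=4^{1-2^j}$. For $j\ge1$, define

$$\rho_j(x,u)=u\,\varphi^{j-1}(x_2^+)-x_1\varphi^j(x_2)-\varphi^j(1)\,\zeta.$$

Along a trajectory, telescoping gives $\kappa x_1x_2-G^*u=\kappa\rho$ with $\rho(t)=\sum_{j\ge1}\rho_j(t-j)$.

The function $\rho_j$ is $C2^{-j}$-Lipschitz on $\mathbb X\times\mathbb U$. It vanishes if $u=x_1$, and also if $u=-x_1=\pm1$ and $x_2=0$. Rounding $u$ and $x_1$ to $\pm1$ changes them by at most $3\pi$ in total. If the rounded signs differ, then $x_2\le\zeta^2x_2+1-\zeta^2\le6\pi$. Consequently,

$$|\rho_j|\le C2^{-j}\min\{\pi,|u|+|x_1|\},\qquad\rho_j^2\le C4^{-j}\pi(u^2+x_1^2).\tag{14}$$

The second bound follows from the first because $\pi\ge1/3$ whenever $u^2+x_1^2\le1$.

Let $u$ be finitely supported, and put $\Pi=\sum_t\pi u^2$. The total variation of $u^2$ is twice the sum of its increases. It is therefore at most $2\sum_tu^2(1-x_1^2)\le6\Pi$. Hence $\sum_t\pi(t)u(t+j)^2\le(1+6|j|)\Pi$ for all $j\in\mathbb Z$, and (14) gives

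$$\sum_tu^2|\rho|\le C\Pi,\qquad\|\rho\|^2\le C\Pi,\tag{15}$$

with $C$ independent of $\kappa$. For small $\kappa$, it follows that

$$\|H(u)-G^*u\|^2\le\|u\|^2-\Pi+C(2\kappa+\kappa^2)\Pi\le\|u\|^2.$$

Conversely, let $G\in\mathcal G$ have error gain $\gamma$, and let $q$ be the impulse response of $G^*-G$. For $L\ge3$, set $u(0)=1$ and $u(t)=(-1)^n$ on $(nL,(n+1)L)$. Let the values $u(nL)$, $n\ge1$, be independent uniform signs. For $t\ge1$, $\pi$ vanishes except at sign changes, where $x_2\le2^{1-L}$. Thus the input truncated at $T=RL-1$ has $\Pi\le1+R2^{-L}$.

The errors for the inputs $\pm u$ are $1-\pi\pm(\kappa\rho+q*u)$. Adding the two gain inequalities and using (15) gives

$$\|(q*u)_T\|^2\le2(\gamma^2-1)RL+C\Pi.$$

The expectation of the left-hand side is at least $\sum_{n=1}^{R-1}\|q_{T-nL}\|^2$. Dividing by $R$ and letting $R\to\infty$ yields

$$\|q\|^2\le2(\gamma^2-1)L+C2^{-L}\quad\text{for all }L\ge3.$$

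Hence $\gamma\ge1$, with equality only for $G=G^*$. Moreover, $\gamma\to1$ implies $\|q\|\to0$.

If $\Phi_k=1$, then the Hankel matrix of $G^*$ would be an entrywise limit of matrices of rank at most $k$. By Kronecker's theorem, $G^*$ would be rational. However, $G^*$ is an entire function of $z^{-1}$ and is not a polynomial. ∎

### B. Worst-case loss of a fixed order

In the numerical example of [1], optimizing the model lowers the certified error from $0.9072$ for the Jacobian linearization to $0.4823$. By the proof of Proposition 3, the true errors can differ by at most a factor of two. The next result shows that an order constraint can forfeit this entire factor. As in Boyd and Chua [11], we combine simple stable dynamics with a polynomial readout.

**Theorem 12 (Sharpness of the factor two).** For every $k$ and $\epsilon>0$, there is a polynomial $h$ with $h(0)=0$ such that

$$x_1^+=\tfrac13(x_1+2u),\qquad x_2^+=\tfrac13(x_2+2u^2),\qquad y=h(x)$$

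satisfies Assumption 1, $\Phi\le1+\epsilon$, and $\Phi_k\ge2-\epsilon$.

*Proof.* Assumption 1 holds on $[-1,1]\times[0,1]$. Fix $n>k$ and $\beta\in(0,1)$. The Cantor set of sums $2\sum_{j\ge1}3^{-j}\sigma_j$, $\sigma_j\in\{\pm1\}$, splits into two disjoint compact sets according to $\sigma_n$. By the Weierstrass approximation theorem, there are $\theta\in(0,3^{-n}\beta)$ and a polynomial $Q$ with two properties on $[-1,1]$: we have $|Q|\le1$ everywhere, and $\sigma_nQ\ge1-\beta$ within distance $\theta$ of each such sum. Put $h=2x_2^mQ(x_1)$, where $2(1-\theta)^{m-1}\le\beta$.

For any input, let $\sigma_j$ be the sign of $u(t-j)$, with the sign of zero taken as one. Since $1-x_2(t)=2\sum_{j\ge1}3^{-j}(1-u(t-j)^2)$,

$$\Big|x_1(t)-2\sum_{j\ge1}3^{-j}\sigma_j\Big|\le1-x_2(t),\qquad1-|u(t-n)|\le3^n(1-x_2(t)).$$

If $x_2(t)\ge1-\theta$, then $|u(t-n)|\ge1-\beta$ and $0\le\sigma_ny(t)\le2$. Otherwise, $|y(t)|\le\beta x_2(t)$. In both cases,

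$$|y(t)-u(t-n)|\le\tfrac{1+\beta}{1-\beta}|u(t-n)|+\beta x_2(t).$$

As $\|x_2\|\le\|u\|$, the model $z^{-n}$ shows that $\Phi\le\frac{1+\beta}{1-\beta}+\beta$.

Now let $u$ consist of independent uniform signs. Then $x_2(t)=1-3^{-t}$, so $|y(t)-2u(t-n)|\le3\beta$ after a fixed transient. For $G\in\mathcal G_k$ with impulse response $g$, averaging over time and applying Lemma 5 to $\psi(t)=g(t+1)$ gives

$$\|H-G\|_{\mathcal U}\ge\|g-2\cdot\mathbf 1_{\{t=n\}}\|-3\beta\ge2\sqrt{1-k/n}-3\beta.$$

It remains to choose $n$ large and $\beta$ small. ∎

By Proposition 4, quadratic storage functions certify no bound below $2-\epsilon$ for these systems when $k\ge2$. This holds for models of every order and with exact knowledge of the dynamics.

## VI. Conclusions

The state dimension of a contractive polynomial system does not bound the order of its optimal linear approximation. For inputs in a box, models with $k$ states approach the AE-NLM at rate $O(1/k)$, and multivariable systems with one step of memory show that the exponent is sharp. Two-state SISO systems already exhibit irrational optimal models and, for unrestricted degree, the worst possible loss factor of two.

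Our examples are constructed, and we make no claim about generic systems. The sharp exponent for a fixed number of channels remains open, as does the question of whether a single polynomial system can have a gap of exact order $1/k$.
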